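\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{\it Remark}
\newcommand{\qed}{\hfill $\square$\vspace{1ex}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\td}{\operatorname{trdeg}}

\title{Identifiability of finite mixtures of asymmetric circular, cylindrical and spherical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood inference for a finite mixture presupposes that the mixture determines its components. We prove that this follows from the identifiability of a single component, for all orders and all parameter values, whenever the log-density can be written without a logarithm. Its formula may contain arithmetic operations, exponentials, trigonometric functions, and functions defined implicitly by trigonometric equations. Under a related condition, the Fisher information of a mixture is nonsingular exactly when that of each component is. The proof rests on Ax's theorem on functional transcendence and requires no moments. As applications, we show that the inverse Batschelet distribution and all its finite mixtures are identifiable, and we determine exactly what is identified in mixtures of several sine-skewed circular and cylindrical distributions. By a separate argument, we show that on spheres of dimension at least two, mixtures of skewed von Mises--Fisher distributions with distinct bases are identifiable even if every component has its own unknown analytic skewing function.
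\end{abstract}

\section{Introduction}\label{Intro}
The components of a finite mixture can be estimated consistently only if different mixing distributions give different mixtures. This property, called generic identifiability below, is equivalent to the linear independence of the component distributions \citep{YS68}. It is much stronger than ordinary identifiability. The classical way of proving it, due to \cite{Te63}, orders the components by the tail behavior of a transform.

Directional data are often both skewed and multimodal, which calls for mixtures of asymmetric distributions. One type of component multiplies a symmetric base density by a skewing factor. This has been done on the circle \citep{AP11}, the cylinder \citep{AL17,ISA19}, the sphere \citep{LV17} and the torus \citep{AL22,LL26}. A second type transforms the argument of a symmetric density, as in the M\"obius family of \cite{KJ10} and the inverse Batschelet family of \cite{JP12}.

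\cite{Ke83} proved generic identifiability for directional families with polynomial log-densities. \cite{FMR24} used Borel's theorem, which applies to entire log-densities. \cite{HMS04} applied Teicher's method to symmetric circular families, and \cite{Ab26} treated a cylindrical family with Gaussian and von Mises--Fisher parts. For asymmetric families, \cite{MSA19} combined trigonometric moments with Diophantine approximation to prove ordinary identifiability in several cases. Further cases are in \cite{MSA24}, and sine-skewed wrapped Cauchy mixtures of known order are discussed in \cite{MSA20}. \cite{MSA19} left open the identifiability of the inverse Batschelet distribution, that of spherical models with general skewing functions, and the generic identifiability of asymmetric circular and cylindrical families. The inverse Batschelet density illustrates the difficulty for mixtures. It is defined by inverting two equations of Kepler's type, whose solutions have complex branch points, so the theorems of Kent and Borel are not available.

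In this paper, we give a criterion that is checked by reading the formula for the density. If the log-density is built without logarithms, then ordinary and generic identifiability are equivalent. The reason is that trigonometric operations, including the solution of trigonometric equations, involve only exponentials of purely imaginary functions. By the theorem of \cite{Ax71}, they cannot create a relation among exponentials of real functions. This contrast between real and imaginary exponents was used by \cite{Bi97} to prove non-definability results in model theory. The way we count transcendence degrees is also standard there \citep[e.g.,][]{Ki10}, and for explicit formulas it is close to the structure theorem of \cite{Ri79}. To our knowledge, these tools have not been applied to mixture models.

Section~\ref{sec:Main} states the criterion. Sections~\ref{sec:circ}, \ref{sec:cyl} and \ref{sec:sph} treat the three open questions on the circle, the cylinder and the sphere, and Section~\ref{sec:concl} describes what remains open. The proofs are in Appendix~\ref{proofs}. Appendix~\ref{app:sphere} solves the functional equation needed for general skewing functions.

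\section{Main results}\label{sec:Main}
A family $\{f(\bm x|\bm\gamma)\,|\,\bm\gamma\in\Gamma\}$ is \emph{identifiable} if distinct parameters give distinct distributions. A finite mixture of order $k$ is a density $\sum_{j=1}^k w_jf(\bm x|\bm\gamma_j)$ with positive weights and distinct $\bm\gamma_j$. As in \cite{MSA19}, the family is \emph{generically identifiable} if every finite mixture determines $k$ and, up to a permutation, the pairs $(w_j,\bm\gamma_j)$. Despite the name, no exceptional parameter values are allowed.

Let $U\subseteq\mathbb R^m$ be a non-empty connected open set. A \emph{formula} on $U$ is a finite list of real-valued analytic functions on $U$. It begins with the coordinates $x_1,\dots,x_m$ and is extended by steps of the following two kinds, where $\bm v$ denotes the list obtained so far.
\begin{list}{}{}
\item[(T)] Append $y_l$, $\cos y_l$ and $\sin y_l$ $(l=1,\dots,n)$, where $\bm y=(y_1,\dots,y_n)$ is analytic on $U$ and satisfies
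\begin{equation}
P_l(\bm y,\cos\bm y,\sin\bm y,\bm v)=0\qquad(l=1,\dots,n)\label{system}
\end{equation}
for real polynomials $P_l$. The Jacobian determinant of the left sides with respect to $\bm y$, taken with $\bm v$ fixed and evaluated along the solution, must not vanish identically on $U$.
\item[(E)] Append $e^{v}$, where $v$ is already in the list.
\end{list}
Let $\mathcal E$ be the set of functions that occur in some formula. Let $\mathcal T$ be the set of those that occur in a formula using only (T). The equations
\[
y=v_1v_2,\quad v_2y=v_1,\quad y^2=v,\quad \sin y=v\cos y,\quad y-a\sin y=v
\]
show that (T) includes products, quotients, roots, inverse trigonometric functions and solutions of Kepler's equation. It also includes constants and sums. Since formulas can be concatenated, $\mathcal T$ and $\mathcal E$ are algebras over $\mathbb R$. Our main theorem is the following.

\begin{theorem}\label{thm:main}
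Let $\phi_1,\dots,\phi_k\in\mathcal E$, and suppose that no two of them differ by a constant. If $R_1,\dots,R_k\in\mathcal T$ and
\[
R_1e^{\phi_1}+\cdots+R_ke^{\phi_k}=0\quad\text{on }U,
\]
then $R_1=\cdots=R_k=0$.
\end{theorem}

To apply it, let the sample space be a connected real-analytic manifold with a reference measure of full support, and fix any one coordinate patch $U$. Consider densities
\begin{equation}
f(\bm x|\bm\gamma)=R(\bm x|\bm\gamma)\exp\{\phi(\bm x|\bm\gamma)\},\label{model}
\end{equation}
where $R$ and $\phi$ are analytic in $\bm x$ and their restrictions to $U$ belong to $\mathcal T$ and $\mathcal E$, respectively. Two parameters are in the same \emph{class} if their functions $\phi$ differ by a constant. The formula may change arbitrarily with $\bm\gamma$, so the components of a mixture may come from different parametric families.

\begin{theorem}\label{thm:mix}
The following statements hold for the family \eqref{model}.
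\begin{list}{}{}
\item[(a)] Two finite mixtures are equal if and only if their partial sums over each class are equal.
\item[(b)] If each class is a single point, the family is generically identifiable. In particular, when $R\equiv1$, the family is generically identifiable if and only if it is identifiable.
\item[(c)] Suppose that the scores of $f$ exist and have mean zero and finite variance. Suppose also that the entries of $e^{-\phi}\,\partial f/\partial\bm\gamma$ are analytic in $\bm x$ and belong to $\mathcal T$. Then a mixture whose components lie in distinct classes has nonsingular Fisher information for $(w_1,\dots,w_{k-1},\bm\gamma_1,\dots,\bm\gamma_k)$ if and only if each component has nonsingular Fisher information.
\end{list}
\end{theorem}

\begin{remark}
Logarithms cannot be admitted in Theorem~\ref{thm:main}, as $\phi_3=\log(e^{\phi_1}+e^{\phi_2})$ shows. For the same reason, $e^{y_l}$ cannot be admitted in \eqref{system}. The condition on the derivatives in (c) cannot be dropped either. In the coordinate $\log x$, the gamma family has the form \eqref{model} with $R\equiv1$, so (b) applies. However, its mixtures have singular information when two components have equal rates and shapes differing by one \citep{HN16}.
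\end{remark}

\subsection{Application to circular distributions}\label{sec:circ}
The inverse Batschelet distribution of \cite{JP12}, with its usual von Mises base, has density
\begin{equation}
f_{\mathrm{IB}}(\theta|\xi,\kappa,\nu,\lambda)\propto\exp\{\kappa\cos\tau(\theta)\},\label{IB}
\end{equation}
where $\tau$ is obtained from $\theta$ through
\begin{equation}
\theta-\xi=y-\nu(1+\cos y),\qquad y=u-\frac{1+\lambda}{2}\sin u,\qquad \tau=u-\frac{1-\lambda}{2}\sin u.\label{kepler}
\end{equation}
Here $\nu$ controls skewness and $\lambda$ controls peakedness. The parameter space is
\[
\Gamma_{\mathrm{IB}}=\{(\xi,\kappa,\nu,\lambda)\,|\,0\le\xi<2\pi,\ \kappa>0,\ |\nu|\le1,\ |\lambda|\le1\}.
\]

\begin{proposition}\label{prop:IB}
(a) The densities \eqref{IB}, indexed by $\Gamma_{\mathrm{IB}}$, are linearly independent. Hence the family is identifiable and generically identifiable.

(b) Every finite mixture with $|\nu_j|<1$ and $|\lambda_j|<1$ for all $j$ has nonsingular Fisher information.
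\end{proposition}

Suppose that the order is known, that $\xi$ is treated as a point of the circle, and that the component parameters are restricted to a compact subset of $\{\kappa>0,|\nu|<1,|\lambda|<1\}$ with the true values in its interior. The log-density of the mixture is then smooth on a compact set. Proposition~\ref{prop:IB} and standard theory \citep[Theorems 5.7 and 5.39]{vdV98} show that the maximum likelihood estimator is consistent and asymptotically normal, up to labels.

Other transformations are handled by Theorem~\ref{thm:mix}. If $\kappa>0$ and $\tau$ is an orientation-preserving homeomorphism of the circle, then $\kappa\cos\tau$, known up to an additive constant, determines $\kappa$ and $\tau$. In the family of \cite{KJ10}, $e^{\ii\tau}$ is a M\"obius function of $e^{\ii\theta}$ and the density is proportional to $\tau'e^{\kappa\cos\tau}$, with $\tau,\tau'\in\mathcal T$. This family, indexed by $\kappa>0$ and the M\"obius map, is therefore generically identifiable.

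We turn to skew-symmetric densities, such as
\begin{equation}
f(\theta|\mu,\kappa,\lambda)=\frac{e^{\kappa\cos(\theta-\mu)}}{2\pi I_0(\kappa)}\;2G\{\lambda\sin(\theta-\mu)\},\qquad\kappa>0,\label{skewvM}
\end{equation}
where $G$ is a distribution function with $G(t)+G(-t)=1$. These families are not generically identifiable in the literal sense, because the equal mixture of the densities with skewness $\lambda$ and $-\lambda$ is the base density. The question is whether ambiguity can also arise between components with different bases.

We say that a collection of skew-symmetric densities \emph{separates its bases} if two finite mixtures are equal only when their partial sums over each base density are equal. Two equal mixtures, each with pairwise distinct bases, then have the same order, weights, bases and skewing factors. For the sine-skewing factor $1+\lambda\sin(\theta-\mu)$, it means that a mixture determines exactly the sums $\sum w_j$ and $\sum w_j\lambda_j$ over each base. In that case generic identifiability holds once components with a common base are merged.

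By Theorem~\ref{thm:mix}(a), bases are separated whenever the log-bases are analytic and in $\mathcal E$ and the skewing factors are analytic and in $\mathcal T$. This covers \eqref{skewvM} with sine, polynomial and arctangent skewing. For the von Mises base we can also treat the usual skewing functions outside $\mathcal T$.

\begin{proposition}\label{prop:skew}
Each of the following collections of densities \eqref{skewvM} separates its bases:
\begin{list}{}{}
\item[(a)] all those for which $G$ is continuous and, on $(-|\lambda|,|\lambda|)$, has a positive analytic density $g$ with $g'/g$ rational, where $G$ may differ between components;
\item[(b)] those for which $G(t)=1/(1+e^{-t})$.
\end{list}
\end{proposition}

Part (a) includes the normal and Student distribution functions, and the symmetric beta distribution functions of \cite{MSA24} of every real order.

\begin{remark}
The wrapped Cauchy base is elementary. For $p\ge1$, the $p$th trigonometric moment of its sine-skewed version is $(\rho e^{\ii\mu})^p\{1+\ii\lambda(\rho^{-1}-\rho)/2\}$. Distinct geometric sequences are linearly independent, so this family also separates its bases.
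\end{remark}

\subsection{Application to cylindrical distributions}\label{sec:cyl}
The distribution of \cite{AL17}, for an angle $\theta$ and a length $x>0$, has density proportional to
\begin{equation}
\{1+\lambda\sin(\theta-\mu)\}\,x^{\alpha-1}\exp\left[-(\beta x)^\alpha\{1-\tanh(\kappa)\cos(\theta-\mu)\}\right],\label{AL}
\end{equation}
where $\alpha,\beta,\kappa>0$. Its heavy-tailed counterpart \citep{ISA19} has density proportional to
\begin{equation}
\{1+\lambda\sin(\theta-\mu)\}\,x^{1/\delta-1}\left[1+\frac1a\left(\frac x\sigma\right)^{1/\delta}\{1-\kappa\cos(\theta-\mu)\}\right]^{-a-1},\label{GP}
\end{equation}
where $\sigma,\delta,a>0$ and $0<\kappa<1$. In both, $0\le\mu<2\pi$ and $|\lambda|\le1$.

\begin{proposition}\label{prop:cyl}
Each of the families \eqref{AL} and \eqref{GP} separates its bases. That is, two finite mixtures are equal if and only if, for every value of the parameters other than $\lambda$, they have the same sums $\sum w_j$ and $\sum w_j\lambda_j$.
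\end{proposition}

The first family is an instance of Theorem~\ref{thm:mix}. The log-density of the second contains a logarithm, and we treat it by Teicher's method with an almost periodic leading term, in the spirit of \citet[Remark 1]{MSA19}.

\subsection{Application to spherical and toroidal distributions}\label{sec:sph}
Theorem~\ref{thm:mix} holds in every dimension. It shows that bases are separated for the sine and cosine models on the torus, and for Fisher--Bingham densities on the sphere, under any analytic skewing factor built from arithmetic operations, trigonometric functions and the arctangent.

On spheres we can go further and leave the skewing functions unspecified. On $\mathbb S^d\subset\mathbb R^{d+1}$, the distribution of \cite{LV17} with von Mises--Fisher base has density
\begin{equation}
f(\bm x|\bm\mu,\kappa,\bm\delta,G)=C_d(\kappa)\,e^{\kappa\bm\mu^T\bm x}\;2G(\bm\delta^T\bm x),\label{SRS}
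\end{equation}
where $\bm\mu\in\mathbb S^d$, $\kappa>0$ and $\bm\delta^T\bm\mu=0$. Let $\mathcal G$ be the set of all distribution functions that are real-analytic on $\mathbb R$ and satisfy $G(t)+G(-t)=1$.

\begin{theorem}\label{thm:sphere}
Let $d\ge2$. The collection of all densities \eqref{SRS} with $G\in\mathcal G$ separates its bases. In particular, among mixtures with pairwise distinct $(\bm\mu_j,\kappa_j)$, the mixture determines its order and, up to labels, all $w_j$, $\bm\mu_j$, $\kappa_j$ and all functions $\bm x\mapsto G_j(\bm\delta_j^T\bm x)$. If $G$ is known, it also determines the $\bm\delta_j$.
\end{theorem}

\begin{remark}
Analyticity cannot be weakened to infinite differentiability, even for known $G$. Take distinct vectors $\bm a_1,\bm a_2,\bm a_3$ of equal length, no two opposite, and let $\bm a_4=\bm a_1$. Put $\kappa_j\bm\mu_j=(\bm a_j+\bm a_{j+1})/2$ and $\bm\delta_j=(\bm a_j-\bm a_{j+1})/2$. Then
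\[
\sum_{j=1}^3e^{\kappa_j\bm\mu_j^T\bm x}\sinh(\bm\delta_j^T\bm x)=\frac12\sum_{j=1}^3\left(e^{\bm a_j^T\bm x}-e^{\bm a_{j+1}^T\bm x}\right)=0.
\]
Let $G(t)=1/2+\epsilon\sinh t$ for $|t|\le\|\bm a_1\|$, with $\epsilon>0$ small, and let $w_j\propto1/C_d(\kappa_j)$. The mixture is unchanged when all three $\bm\delta_j$ change sign.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
For log-densities that can be written without logarithms, the identifiability of mixtures has been reduced to that of one component. When the scores belong to $\mathcal T$, the same is true of the nonsingularity of the Fisher information. A newly proposed family of this kind therefore needs no separate identifiability proof for its mixtures.

Three related problems are not solved here. On the circle, we do not know whether \eqref{skewvM} separates its bases for every $G\in\mathcal G$, since the proof of Theorem~\ref{thm:sphere} needs many great circles. On the sphere, that theorem is limited to the von Mises--Fisher base. Finally, when the transformation \eqref{kepler} is applied to a wrapped Cauchy base, the densities themselves belong to $\mathcal T$, and Theorem~\ref{thm:main} gives no information about relations among them.

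\begin{thebibliography}{99}
\bibitem[Abe and Ley(2017)]{AL17} Abe T, Ley C (2017) A tractable, parsimonious and flexible model for cylindrical data, with applications. Econom Stat 4:91--104
\bibitem[Abe and Pewsey(2011)]{AP11} Abe T, Pewsey A (2011) Sine-skewed circular distributions. Stat Pap 52:683--707
\bibitem[Aboussalah(2026)]{Ab26} Aboussalah AM (2026) The curved exponential family of cylindrical distributions: m-projection, curvature and a test of the von Mises--Fisher component. arXiv:2611.28598
\bibitem[Ameijeiras-Alonso and Ley(2022)]{AL22} Ameijeiras-Alonso J, Ley C (2022) Sine-skewed toroidal distributions and their application in protein bioinformatics. Biostatistics 23:685--704
\bibitem[Ax(1971)]{Ax71} Ax J (1971) On Schanuel's conjectures. Ann Math 93:252--268
\bibitem[Bianconi(1997)]{Bi97} Bianconi R (1997) Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function. J Symb Log 62:1173--1178
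\bibitem[Fraiman et al.(2024)]{FMR24} Fraiman R, Moreno L, Ransford T (2024) A Cram\'er--Wold theorem for mixtures. arXiv:2410.22038
\bibitem[Ho and Nguyen(2016)]{HN16} Ho N, Nguyen X (2016) Convergence rates of parameter estimation for some weakly identifiable finite mixtures. Ann Stat 44:2726--2755
\bibitem[Holzmann et al.(2004)]{HMS04} Holzmann H, Munk A, Stratmann B (2004) Identifiability of finite mixtures -- with applications to circular distributions. Sankhy\=a 66:440--449
\bibitem[Imoto et al.(2019)]{ISA19} Imoto T, Shimizu K, Abe T (2019) A cylindrical distribution with heavy-tailed linear part. Jpn J Stat Data Sci 2:129--154
\bibitem[Jones and Pewsey(2012)]{JP12} Jones MC, Pewsey A (2012) Inverse Batschelet distributions for circular data. Biometrics 68:183--193
\bibitem[Kato and Jones(2010)]{KJ10} Kato S, Jones MC (2010) A family of distributions on the circle with links to, and applications arising from, M\"obius transformation. J Am Stat Assoc 105:249--262
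\bibitem[Kent(1983)]{Ke83} Kent JT (1983) Identifiability of finite mixtures for directional data. Ann Stat 11:984--988
\bibitem[Kirby(2010)]{Ki10} Kirby J (2010) Exponential algebraicity in exponential fields. Bull Lond Math Soc 42:879--890
\bibitem[Levin(1980)]{Le80} Levin BJa (1980) Distribution of Zeros of Entire Functions, revised edn. American Mathematical Society
\bibitem[Ley and Loizidou(2026)]{LL26} Ley C, Loizidou S (2026) Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310
\bibitem[Ley and Verdebout(2017)]{LV17} Ley C, Verdebout T (2017) Skew-rotationally-symmetric distributions and related efficient inferential procedures. J Multivar Anal 159:67--81
\bibitem[Miyata et al.(2019)]{MSA19} Miyata Y, Shiohama T, Abe T (2019) Identifiability of asymmetric circular and cylindrical distributions. arXiv:1908.09114
\bibitem[Miyata et al.(2020)]{MSA20} Miyata Y, Shiohama T, Abe T (2020) Estimation of finite mixture models of skew-symmetric circular distributions. Metrika 83:895--922
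\bibitem[Miyata et al.(2024)]{MSA24} Miyata Y, Shiohama T, Abe T (2024) An extension of sine-skewed circular distributions. arXiv:2402.09788
\bibitem[Risch(1979)]{Ri79} Risch RH (1979) Algebraic properties of the elementary functions of analysis. Am J Math 101:743--759
\bibitem[Teicher(1963)]{Te63} Teicher H (1963) Identifiability of finite mixtures. Ann Math Stat 34:1265--1269
\bibitem[van der Vaart(1998)]{vdV98} van der Vaart AW (1998) Asymptotic Statistics. Cambridge University Press
\bibitem[Yakowitz and Spragins(1968)]{YS68} Yakowitz SJ, Spragins JD (1968) On the identifiability of finite mixtures. Ann Math Stat 39:209--214
\end{thebibliography}

\appendix
\section{Proofs}\label{proofs}
Let $\mathcal M$ be the field of quotients of the complex-valued real-analytic functions on $U$. The partial derivatives are derivations of $\mathcal M$, and their common field of constants is $\mathbb C$. Theorem 3 of \cite{Ax71}, applied to this field, reads as follows. Here $\td$ denotes the transcendence degree.

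\begin{lemma}[Ax]\label{lem:Ax}
Let $z_1,\dots,z_n$ be complex-valued real-analytic functions on $U$ that are linearly independent over $\mathbb Q$ modulo constants. Then
\[
\td_{\mathbb C}\mathbb C(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\ge n+\operatorname{rank}(\partial z_j/\partial x_l).
\]
\end{lemma}

\noindent{\sc Proof of Theorem \ref{thm:main}.}
Consider $\mathbb Q$-vector spaces $A$ of complex-valued real-analytic functions on $U$ that contain
\[
A_0=\mathbb C+\mathbb Q\,\ii x_1+\cdots+\mathbb Q\,\ii x_m
\]
and satisfy $\dim_{\mathbb Q}(A/\mathbb C)<\infty$. Let $K(A)\subset\mathcal M$ be the field generated by all $z$ and $e^z$ with $z\in A$, and put
\[
\Delta(A)=\td_{\mathbb C}K(A)-\dim_{\mathbb Q}(A/\mathbb C).
\]
The field $K(A)$ is algebraic over the field generated over $\mathbb C$ by a basis of $A$ modulo $\mathbb C$ and the exponentials of that basis. Lemma~\ref{lem:Ax} therefore gives
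\begin{equation}
\Delta(A)\ge m.\label{predim}
\end{equation}
Since $\td_{\mathbb C}K(A_0)\le2m$, we have $\Delta(A_0)=m$.

We now follow a formula step by step, starting from $A=A_0$. We enlarge $A$ so that $\Delta(A)=m$ always holds and all listed functions belong to $K(A)$.

\emph{A step (T).} Put $K=K(A)$, $A'=A+\sum_l\mathbb Q\,\ii y_l$ and $t_l=e^{\ii y_l}$. The field $L=K(y_1,\dots,y_n,t_1,\dots,t_n)$ contains the appended functions, and $K(A')$ is an algebraic extension of $L$. In characteristic zero, $\td_KL$ is the dimension over $L$ of the space of derivations $D:L\to L$ that vanish on $K$. Consider the $L$-linear map
\begin{equation}
D\longmapsto\left(\frac{Dt_l}{t_l}-\ii Dy_l\right)_{l=1}^n\in L^n.\label{dermap}
\end{equation}
If $D$ is in its kernel, then $D\cos y_l=-\sin y_l\,Dy_l$ and $D\sin y_l=\cos y_l\,Dy_l$. Applying $D$ to \eqref{system} shows that the Jacobian matrix annihilates $(Dy_1,\dots,Dy_n)^T$. This matrix is invertible over $L$. Hence all $Dy_l$ and $Dt_l$ vanish, and \eqref{dermap} is injective.

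Next, suppose that $\bm q\in\mathbb Z^n$ and $z=\ii\,\bm q^T\bm y\in A$. Then $z,e^z\in K$, so that
\[
\sum_lq_l\left(\frac{Dt_l}{t_l}-\ii Dy_l\right)=\frac{D(e^z)}{e^z}-Dz=0.
\]
Such vectors $\bm q$ form a lattice of rank $n-\dim_{\mathbb Q}(A'/A)$. Thus the image of \eqref{dermap} has dimension at most $\dim_{\mathbb Q}(A'/A)$. It follows that $\Delta(A')\le\Delta(A)=m$, and \eqref{predim} gives equality.

\emph{A step (E).} If $v\in A$, then $e^v\in K(A)$ and we keep $A$. Otherwise we call $v$ a \emph{new exponent} and put $A'=A+\mathbb Qv$. The dimension increases by one. Since $v\in K(A)$, the field $K(A')$ is algebraic over $K(A)(e^v)$, so the transcendence degree increases by at most one. By \eqref{predim}, it increases by exactly one. Hence $\Delta(A')=m$, and $e^v$ is transcendental over $K(A)$.

To prove the theorem, take a formula that first produces $R_1,\dots,R_k$ by steps (T), then produces $\phi_1,\dots,\phi_k$, and finally appends $e^{\phi_1},\dots,e^{\phi_k}$. Let $K_0$ be the field reached once the $R_j$ have been produced, and let $v_1,\dots,v_r$ be the new exponents in order of appearance. Each $e^{v_s}$ is transcendental over a field containing $K_0$ and $e^{v_1},\dots,e^{v_{s-1}}$. Therefore $e^{v_1},\dots,e^{v_r}$ are algebraically independent over $K_0$.

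The final space $A$ contains every $\phi_j$. It is spanned over $\mathbb Q$ by the constants, by purely imaginary functions, and by the real functions $v_s$. Taking real parts gives
\[
\phi_j=c_j+\frac1N\sum_{s=1}^rn_{js}v_s,\qquad c_j\in\mathbb R,\quad n_{js}\in\mathbb Z,
\]
with a common denominator $N$. By assumption, the vectors $(n_{j1},\dots,n_{jr})$ are distinct. Thus the $e^{\phi_j}$ are positive multiples of distinct Laurent monomials in the functions $e^{v_s/N}$, which are algebraically independent over $K_0$. They are consequently linearly independent over $K_0$, and $K_0$ contains every $R_j$. \qed

\noindent{\sc Proof of Theorem \ref{thm:mix}.}
(a) Choose one function $\phi$ for each class that occurs. The difference of the two partial sums over this class has the form $Re^\phi$ with $R\in\mathcal T$. If the mixtures are equal, Theorem~\ref{thm:main} shows that each difference vanishes on $U$, and hence everywhere by analyticity. The converse is clear.

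(b) If the classes are single points, (a) says that each parameter has the same weight in both mixtures. If $R\equiv1$, two densities in one class are proportional and therefore equal. The classes are then single points exactly when the family is identifiable.

(c) Write $f_j=f(\cdot|\bm\gamma_j)$, and let $\dot f_j$ be its gradient in the parameter. The information of the mixture is finite. It is singular if and only if
\[
\sum_{j=1}^k\left(a_jf_j+w_j\bm b_j^T\dot f_j\right)=0
\]
for some $a_j$ and $\bm b_j$, not all zero, with $\sum_ja_j=0$. By Theorem~\ref{thm:main} and analyticity, this identity holds only if each summand vanishes. Integrating the $j$th summand then gives $a_j=0$, and so $\bm b_j^T\dot f_j=0$. A nonzero solution thus exists exactly when some component has singular information. \qed

\noindent{\sc Proof of Proposition \ref{prop:IB}.}
(a) Write $\phi=\kappa\cos\tau$. We first show that two parameters coincide if $\phi_1-\phi_2$ is constant on some interval.

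By \eqref{kepler}, $\theta$ is a strictly increasing analytic function of $u$. Near any point $\theta_0$, both $u$ and $\phi$ are therefore analytic functions of the real root $(\theta-\theta_0)^{1/n}$ for some odd $n$, and $n=1$ except at finitely many points of the circle. A common odd $n$ serves for $\phi_1$ and $\phi_2$. Hence constancy of $\phi_1-\phi_2$ extends across every point, and $\phi_1-\phi_2$ is constant on the circle.

The range of $\phi$ is $[-\kappa,\kappa]$, so $\kappa_1=\kappa_2$ and $\cos\tau_1=\cos\tau_2$. The unique minimum of $\cos\tau$ is at $\theta=\xi+\pi$, and its unique maximum is at $\theta=\xi-2\nu$. As $|2\nu_1-2\nu_2|\le4<2\pi$, we obtain $\xi_1=\xi_2$ and $\nu_1=\nu_2$. The function $y$ is then the same for both parameters. On $0\le y\le\pi$ we have $\tau_1,\tau_2\in[0,\pi]$, and hence $\tau_1=\tau_2$. On this interval, the range of $\tau-y=\lambda\sin u$ is the segment from $0$ to $\lambda$. Thus $\lambda_1=\lambda_2$.

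Given finitely many distinct parameters, choose an interval $U$ on which all their functions $y$ and $u$ are analytic. The equations \eqref{kepler} are steps (T), so $\phi_j\in\mathcal T$. No two $\phi_j$ differ by a constant on $U$, and Theorem~\ref{thm:main} gives linear independence.

(b) For $|\nu|,|\lambda|<1$, the function $\tau$ is analytic and $\tau'=\partial\tau/\partial\theta>0$. Differentiating \eqref{kepler} gives
\[
\partial_\xi\tau=-\tau',\qquad \partial_\nu\tau=(1+\cos y)\tau',\qquad \partial_\lambda\tau=\sin u+\frac{\lambda\cos u\sin u}{2-(1+\lambda)\cos u}.
\]
These are rational functions of the sines and cosines of $y$ and $u$, so Theorem~\ref{thm:mix}(c) applies. It remains to consider one component. A linear relation among its scores has the form
\[
c_0+c_1\cos\tau-\kappa\sin\tau\,(c_2\partial_\xi\tau+c_3\partial_\nu\tau+c_4\partial_\lambda\tau)=0.
\]
Setting $\tau=0$ and $\tau=\pi$ gives $c_0=c_1=0$. By continuity, the expression in parentheses vanishes everywhere. Evaluating it at $u=\pi$, $u=0$ and $u=\pi/2$ gives, in turn, $c_2=0$, $c_3=0$ and $c_4=0$. \qed

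\noindent{\sc Proof of Proposition \ref{prop:skew}.}
(a) Put $\psi_j=\lambda_j\sin(\theta-\mu_j)$, and work on an interval on which all components of the two mixtures are analytic. Let $K=\mathbb C(e^{\ii\theta})$. By a module we mean a $K$-vector space with a compatible action of $d/d\theta$.

For each $\phi=\kappa\cos(\theta-\mu)$ that occurs, let $N_\phi$ be the $K$-span of $e^\phi G_j(\psi_j)$ and, when $\lambda_j\ne0$, of $e^\phi g_j(\psi_j)$, taken over the components with this base. It is a finite-dimensional module. Each of its composition factors is isomorphic to $Ke^\phi h$, where $h=1$ or $h=g_j(\psi_j)$. Since $g_j'/g_j$ is an odd rational function, $h'/h$ is an element of $K$ with period $\pi$.

Suppose that $N_\phi$ and $N_{\tilde\phi}$, with $\phi\ne\tilde\phi$, have isomorphic composition factors. Then
\[
(\phi-\tilde\phi)'+p=S'/S
\]
for some nonzero $S\in K$ and some $p\in K$ with period $\pi$. Subtract the same identity at $\theta+\pi$. Because $\phi-\tilde\phi$ changes sign under this shift, $e^{2(\phi-\tilde\phi)}$ is a constant multiple of $S(\theta)/S(\theta+\pi)\in K$. This is impossible, since $e^{2(\phi-\tilde\phi)}$ has an essential singularity as a function of $e^{\ii\theta}$.

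By the Jordan--H\"older theorem, each $N_\phi$ meets the sum of the others only in zero. Hence the partial sums of the two mixtures agree on the interval. Such intervals cover all but finitely many points, and continuity completes the proof.

(b) With $\bm x=(\cos\theta,\sin\theta)^T$, the difference of the mixtures is
\begin{equation}
\sum_j\frac{c_j\,e^{\bm\eta_j^T\bm x}}{1+e^{-\bm\delta_j^T\bm x}},\qquad \bm\eta_j^T\bm\delta_j=0,\label{logistic}
\end{equation}
where $\bm\eta_j=\kappa_j(\cos\mu_j,\sin\mu_j)^T$. Clearing denominators gives a finite sum $\sum_{\bm a}b_{\bm a}e^{\bm a^T\bm x}$ over distinct $\bm a\in\mathbb R^2$. If it vanishes on the circle, all $b_{\bm a}$ vanish by Theorem~\ref{thm:main}. Then \eqref{logistic} vanishes on all of $\mathbb R^2$. After a zero third coordinate is appended to $\bm\eta_j$ and $\bm\delta_j$, it vanishes on $\mathbb S^2$. Apply Lemma~\ref{lem:sphere} below and restrict the conclusion to the equator. \qed

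\noindent{\sc Proof of Proposition \ref{prop:cyl}.}
For \eqref{AL}, use the coordinates $\theta$ and $s=\log x$. The density has the form \eqref{model}, with $R$ proportional to $1+\lambda\sin(\theta-\mu)$ and
\[
\phi=(\alpha-1)s-\beta^\alpha e^{\alpha s}\{1-\tanh(\kappa)\cos(\theta-\mu)\}\in\mathcal E.
\]
The limit of $\partial\phi/\partial s$ as $s\to-\infty$ determines $\alpha$. The coefficient of $e^{\alpha s}$ then determines $\beta$, $\kappa$ and $\mu$. Thus the classes correspond to the values of $(\alpha,\beta,\mu,\kappa)$, and Theorem~\ref{thm:mix}(a) applies.

For \eqref{GP}, the conditional survival function of $X$ given $\theta$ is $\{1+(x/b)^{1/\delta}\}^{-a}$, where
\[
b^{-1/\delta}=a^{-1}\sigma^{-1/\delta}\{1-\kappa\cos(\theta-\mu)\}.
\]
Finitely many distinct values of $(\sigma,\delta,a,\mu,\kappa)$ give distinct triples $(\delta,a,b)$ for all but finitely many $\theta$. It therefore suffices to show that the conditional laws with distinct triples are linearly independent. The characteristic function of $\log X$ is
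\[
b^{\ii t}\,\frac{\Gamma(1+\ii\delta t)\Gamma(a-\ii\delta t)}{\Gamma(a)}\sim C(\delta,a)\,t^ae^{-\pi\delta t}\,b^{\ii t}\qquad(t\to\infty),
\]
with $C(\delta,a)\ne0$. In a relation with nonzero coefficients $c_j$, select the terms with the smallest $\delta$ and, among these, the largest $a$. For the selected terms, $\sum_jc_jb_j^{\ii t}\to0$. Their $b_j$ are distinct, so the mean square of this sum over $[0,T]$ tends to $\sum_j|c_j|^2>0$, a contradiction. \qed

\noindent{\sc Proof of Theorem \ref{thm:sphere}.}
Put $\bm\eta_j=\kappa_j\bm\mu_j$ and write $\bm\delta_j=\|\bm\delta_j\|\bm e_j$, where $\bm e_j$ is a unit vector orthogonal to $\bm\eta_j$. Apply Lemma~\ref{lem:sphere} to the difference of the two mixtures, with $H_j(t)$ a constant multiple of $G_j(\|\bm\delta_j\|t)$. This shows that the partial sums over each base agree. When the bases are distinct, integration gives the weights, and the skewing factors follow. An analytic distribution function is strictly increasing, so for known $G$ the factor $G(\bm\delta_j^T\bm x)$ determines $\bm\delta_j$. \qed

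\section{A functional equation on the sphere}\label{app:sphere}
We use two classical facts about entire functions of exponential type \citep[Chapters I and V]{Le80}. The first follows from the minimum modulus theorem, and the second describes the indicator function.
\begin{list}{}{}
\item[(F1)] Let $W\not\equiv0$ be of exponential type and let $\epsilon>0$. There is a constant $C$ such that, for every large $R$, we have $|W|\ge e^{-CR}$ on some circle $|s|=R'$ with $R+1\le R'\le(1+\epsilon)R$.
\item[(F2)] Let $H\not\equiv0$ have exponential type $\sigma$ and be real and bounded on $\mathbb R$. Then $\sigma=0$ only if $H$ is constant. For real $t$ and complex $z\ne0$,
\[
\limsup_{R\to\infty}R^{-1}\log|H(t+Rz)|=\sigma|\operatorname{Im}z|.
\]
\end{list}

\begin{lemma}\label{lem:sphere}
Let $d\ge2$. For $j=1,\dots,n$, let $\bm\eta_j\in\mathbb R^{d+1}$, let $\bm e_j$ be a unit vector orthogonal to $\bm\eta_j$, and let $H_j:\mathbb R\to\mathbb R$ be bounded and real-analytic. If
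\begin{equation}
\sum_{j=1}^ne^{\bm\eta_j^T\bm x}H_j(\bm e_j^T\bm x)=0\qquad(\bm x\in\mathbb S^d),\label{feq}
\end{equation}
then, for every $\bm\eta$, the sum of the terms with $\bm\eta_j=\bm\eta$ vanishes on $\mathbb S^d$.
\end{lemma}

\noindent{\sc Proof.}
By changing signs and merging terms with a common $\bm\eta_j$, we may assume that parallel $\bm e_j$ are equal and that the pairs $(\bm\eta_j,\bm e_j)$ are distinct.

Step 1. We restrict \eqref{feq} to great circles. Fix one of the directions $\bm e$ and let $J=\{j\,|\,\bm e_j=\bm e\}$. Call a unit vector $\bm\omega\perp\bm e$ admissible if the plane spanned by $\bm e$ and $\bm\omega$ contains no $\bm e_l$ with $l\notin J$. Only finitely many $\bm\omega$ are excluded, so the admissible ones are dense because $d\ge2$. For admissible $\bm\omega$ and $\bm x=\bm e\cos\zeta+\bm\omega\sin\zeta$, equation \eqref{feq} becomes
\begin{equation}
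\sum_{j\in J}e^{(\bm\eta_j^T\bm\omega)\sin\zeta}H_j(\cos\zeta)=-\sum_{l\notin J}e^{\bm\eta_l^T\bm x}H_l\{a_l\cos(\zeta-b_l)\},\label{circle}
\end{equation}
where $0\le a_l<1$ and $b_l\in\mathbb R$ depend on $\bm\omega$.

For each complex $s\ne0$, the functions $\bm\omega\mapsto e^{s\bm\eta_j^T\bm\omega}$ $(j\in J)$ are linearly independent. To see this, choose a plane orthogonal to $\bm e$ on which these $\bm\eta_j$ have distinct projections. On its unit circle the functions are $\exp\{s(c_jz+\bar c_j/z)\}$, $|z|=1$, with distinct $c_j\in\mathbb C$. A linear relation would extend to all $z\ne0$, but along a suitable ray these functions have distinct exponential growth rates. Consequently, for any $s_0\ne0$ there are admissible vectors $\bm\omega_h$ $(h\in J)$ such that
\[
W(s)=\det\left(e^{s\bm\eta_j^T\bm\omega_h}\right)_{h,j\in J}
\]
satisfies $W(s_0)\ne0$.

Step 2. We show that the $H_j$ are entire. Let $E_r=\{\cos\zeta\,|\,|\operatorname{Im}\zeta|<r\}$, the interior of an ellipse with foci $\pm1$. Let $r>0$ be the supremum of the values for which all $H_j$ extend holomorphically to $E_r$, and suppose that $r<\infty$. As $a_l\overline{E_r}\subset E_r$, the right side of \eqref{circle} is holomorphic in a wider strip.

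Let $|\operatorname{Im}\zeta_0|=r$. Then $s_0=\sin\zeta_0\ne0$. Solving the equations \eqref{circle} for the corresponding $\bm\omega_h$ by Cramer's rule continues $H_j(\cos\zeta)$, $j\in J$, across $\zeta_0$. The cosine is locally invertible there, so $H_j$ continues across $\cos\zeta_0$. This holds for every boundary point of $E_r$ and every direction $\bm e$. By compactness, all $H_j$ extend to a larger ellipse, a contradiction. Hence they extend to entire functions. By analyticity, the extensions agree with the given functions on all of $\mathbb R$.

Step 3. We show that the $H_j$ have exponential type. For each direction, fix admissible $\bm\omega_h$ with $W\not\equiv0$. Let $a<1$ bound the finitely many numbers $a_l$ that arise, and choose $\epsilon>0$ and $b$ with $a(1+\epsilon)<b<1$. Put
\[
M(R)=1+\max_j\max_{|t|\le R}|H_j(t)|.
\]
For large $R$, take $R'$ from (F1). If $|\sin\zeta|=R'$, then
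\[
|\cos(\zeta-\beta)|\le\cosh(\operatorname{Im}\zeta)\le R'+1
\]
for every real $\beta$. The arguments of the $H_l$ in \eqref{circle} thus have modulus at most $bR$, and all the exponentials are bounded by $e^{O(R)}$. Cramer's rule and (F1) give $|H_j(t)|\le e^{O(R)}M(bR)$ on the curve $|1-t^2|=R'^2$, which encloses the disc $|t|\le R$. By the maximum principle, $M(R)\le e^{CR}M(bR)$ for some $C$ and all large $R$. Iteration gives $\log M(R)=O(R)$.

Step 4. Among the terms with a given $\bm\eta_j$, merge those for which $H_j$ is constant. Then delete all zero terms. The lemma follows if no term remains, so suppose that some do. Let $\sigma_j$ be the type of $H_j$. By (F2) and our normalization,
\begin{equation}
(\bm\eta_j,\sigma_j\bm e_j)\ne(\bm\eta_l,\pm\sigma_l\bm e_l)\qquad(j\ne l).\label{distinct}
\end{equation}

By analytic continuation, \eqref{feq} holds on the connected complex quadric $\bm x^T\bm x=1$. For real orthonormal vectors $\bm n,\bm p,\bm q$, this quadric contains the line $\bm x=\bm n+R(\bm p+\ii\bm q)$. Suppose that all $\bm e_j^T\bm q$ are nonzero. By (F2), the upper exponential growth rate of the $j$th term as $R\to\infty$ is
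\[
h_j=\bm\eta_j^T\bm p+\sigma_j|\bm e_j^T\bm q|.
\]
Since $d\ge2$, the orthonormal pairs $(\bm p,\bm q)$ form a connected analytic manifold, on which a nonzero linear function of $(\bm p,\bm q)$ vanishes only on a null set. In view of \eqref{distinct}, we can choose $(\bm p,\bm q)$ so that all $\bm e_j^T\bm q\ne0$ and the $h_j$ are distinct. The term with the largest $h_j$ cannot then be cancelled by the others, which contradicts \eqref{feq}. \qed

\end{document}
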